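\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\N}{\mathbb N}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\cm}{\mathcal C}
\newcommand{\M}{\mathcal M}
\newcommand{\FF}{\mathbf F}
\newcommand{\Inc}{\mathsf{Inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\idle}{\mathit{idle}}
\newcommand{\cmax}{\mathsf{cmax}}
\newcommand{\hgt}{\mathsf{ht}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\up}{{\uparrow}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{Verification against One-Clock Timed Counter Nets:\\
Exact Complexity, and a Dichotomy\\ for Deterministic Clock-Free Nets}
\author{Claude}
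\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Quaas proved that language inclusion of a deterministic clock-free one-counter net in a one-clock timed automaton is undecidable, whereas inclusion of a timed automaton in a one-clock timed counter net is decidable. We strengthen both results in the same setting of finite words with non-decreasing timestamps. For \emph{every} fixed deterministic clock-free counter net, of any dimension, inclusion in one-clock timed automata is undecidable unless the untimed language of the net is regular. The decidable problem is complete for the fast-growing class $\FF_{\omega^{\omega^{\omega^d}}}$ for each fixed number $d\ge1$ of counters, and for $\FF_{\omega^{\omega^{\omega^\omega}}}$ if this number is unrestricted.
\end{abstract}

\section{Introduction}

For the \emph{timed automata} of Alur and Dill~\cite{AD94}, emptiness is decidable but language inclusion is not. Since $L(\A)\subseteq L(\B)$ expresses that a model $\A$ meets a specification $\B$, much work has gone into finding decidable cases. The best known one is due to Ouaknine and Worrell~\cite{OW04}: over finite timed words, inclusion is decidable if $\B$ has a single clock.

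Quaas~\cite{Q15} examined what remains of this result when unbounded counters are added. She considered \emph{nets}, whose counters must stay non-negative and cannot be tested for zero. A single such counter in the model makes inclusion undecidable. Any number of them in the one-clock specification keeps it decidable.

These results raise two questions. The undecidability proof uses one net designed for the purpose: it counts up, lets the encoding of a whole computation pass, and counts down. Are there other infinite-state nets that can be verified? The decidability proof rests on a well-quasi-order and comes without a time bound. What do the counters in the specification cost?

In this paper we answer the first question for deterministic nets without clocks, and the second in general. Such a net can be verified against one-clock timed automata if, and only if, its untimed language is regular. Each counter in the specification strictly raises the complexity of inclusion, and we give matching upper and lower bounds for every number of counters. As in~\cite{Q15}, timed words are finite, and consecutive letters may have the same timestamp.

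\section{Timed Counter Nets and Fast-Growing Complexity}

A \emph{timed word} over a finite non-empty alphabet $\Sigma$ is a non-empty sequence $(a_1,t_1)\dots(a_\ell,t_\ell)$ with real timestamps $0\le t_1\le\dots\le t_\ell$. It is a \emph{timing} of $a_1\dots a_\ell$. It is \emph{strictly monotonic} if its timestamps are distinct.

A \emph{timed counter net} of dimension $d$ has finitely many clocks, finitely many locations (some initial, some accepting), and finitely many edges between locations. An edge carries a letter, a guard, an update in $\{-1,0,1\}^d$, and a set of clocks to be reset. A guard is a conjunction of constraints $x\sim c$, with $x$ a clock, $c\in\N$ and ${\sim}\in\{<,\le,=,\ge,>\}$. A \emph{state} consists of a location, a clock valuation and a vector in $\N^d$. Runs start at time $0$ in an initial location, with all clocks and counters zero. An edge can be taken if its guard holds and its update leaves all counters non-negative. The language $L(\B)$ of a net $\B$ consists of the timed words on which some run ends in an accepting location. A \emph{timed automaton} is a net of dimension $0$.

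If a net $\A$ has no clocks, then $L(\A)$ is the set of all timings of the words of some language $K(\A)\subseteq\Sigma^+$. Such a net is \emph{deterministic} if it has one initial location and at most one edge for each source location and letter.

All ordinals in this paper are below $\varepsilon_0$. We write $\oplus$ for the natural sum. For $\alpha=\omega^{\alpha_1}+\dots+\omega^{\alpha_r}$ in Cantor normal form, where $\alpha_1\ge\dots\ge\alpha_r$, let
\[
\nm{\alpha}=\max(r,\nm{\alpha_1},\dots,\nm{\alpha_r}).
\]
Fundamental sequences are given by $(\gamma+\omega^{\beta+1})[m]=\gamma+\omega^\beta(m+1)$ and, for limits $\lambda$, by $(\gamma+\omega^\lambda)[m]=\gamma+\omega^{\lambda[m]}$. We have $\nm{\alpha\oplus\beta}\le\nm\alpha+\nm\beta$ and $\nm{\lambda[m]}\le\nm\lambda+m$.

For a strictly increasing $h:\N\to\N$ put
\[
F_{h,0}=h,\qquad F_{h,\alpha+1}(m)=F_{h,\alpha}^{m+1}(m),\qquad F_{h,\lambda}(m)=F_{h,\lambda[m]}(m).
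\]
We write $F_\alpha$ when $h(m)=m+1$. The Hardy functions are defined by $H^0(m)=m$, $H^{\alpha+1}(m)=H^\alpha(m+1)$ and $H^\lambda(m)=H^{\lambda[m]}(m)$. They satisfy $H^{\omega^\alpha}=F_\alpha$.

Let $\alpha\ge\omega$, and let $\mathcal F_{<\alpha}$ consist of the functions computable in time bounded by a fixed iterate of some $F_\beta$ with $\beta<\alpha$. The class $\FF_\alpha$ of~\cite{S16} contains the problems decidable in time $F_\alpha(p(n))$ for some $p\in\mathcal F_{<\alpha}$. Hardness refers to many-one reductions in $\mathcal F_{<\alpha}$. These classes are closed under complement and form a strict hierarchy. We use three results of Schmitz.
\begin{enumerate}
\item[(S1)] It is $\FF_\alpha$-complete to decide whether a given deterministic Minsky machine $\M$, whose sum of counters is bounded by $F_\alpha(|\M|)$, halts \cite[Sect.~2.3.2]{S16}.
\item[(S2)] If $h$ is strictly increasing and primitive recursive, then replacing $F_\alpha$ by $F_{h,\alpha}$ does not change $\FF_\alpha$ \cite[Cor.~4.3]{S16}.
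\item[(S3)] Let $h$ be strictly increasing and $n\ge\nm{\omega^\alpha}$. If $\omega^\alpha>\alpha_0>\dots>\alpha_\ell$ and $\nm{\alpha_i}\le h^i(n)$ for all $i$, then $h^{\ell+1}(n)\le F_{h,\alpha}(n)$.
\end{enumerate}
Statement (S3) is \cite[Thm.~3.3 and Eq.~(14)]{S14}, combined with the standard identity between $F_{h,\alpha}$ and the Hardy function of $h$ at $\omega^\alpha$. The norm used there is at most ours.

\section{Main Results}

For a fixed language $K\subseteq\Sigma^+$, let $\Inc_d(K)$ be the following problem: given a one-clock timed counter net $\B$ of dimension $d$, does $\B$ accept all timings of all words in $K$? We write $d=\omega$ if the dimension is finite but unrestricted.

Theorem~3.1 of~\cite{Q15} is proved by exhibiting one deterministic clock-free one-counter net $\A$ for which $\Inc_0(K(\A))$ is undecidable. Our first result determines all deterministic clock-free nets with this property.

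\begin{theorem}\label{thm:dich}
Let $\A$ be a deterministic counter net without clocks, of any dimension. Then $\Inc_0(K(\A))$ is decidable if, and only if, $K(\A)$ is regular. Undecidability holds even if the specification uses only the constants $0$ and $1$.
\end{theorem}

The ``if'' direction follows from~\cite{OW04}; the converse is new. It covers, for instance, the two-location net for $\{a^nb^m\mid n\ge m,\ n\ge1\}$, in which every edge changes the counter.

The theorem does not extend to automata with zero tests. The language $K=\{a^nb^m\mid m\ge n\ge 1\}$ is accepted by a deterministic one-counter automaton and is not regular. Its complement is accepted by a one-counter net. Thus $\Inc_0(K)$ asks whether the union of $\B$ and this net is universal, which is decidable by~\cite{Q15}.

We turn to the decidable case. Theorem~3.2 of~\cite{Q15} states that inclusion of timed automata in one-clock timed counter nets is decidable and not primitive recursive. Without counters the problem is $\FF_{\omega^\omega}$-complete~\cite{ADOQW08,CS08,SS11,S16}. Without clocks, universality of one-counter nets is Ackermannian~\cite{HT14}. For one clock together with counters we know of no earlier upper bound, and of no lower bound above $\FF_{\omega^\omega}$. Put
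\[
\Omega_d=\omega^{\omega^{\omega^d}}\qquad(0\le d\le\omega),
\]
so that $\Omega_0=\omega^\omega$ and $\Omega_1=\omega^{\omega^\omega}$.

\begin{theorem}\label{thm:compl}
Let $1\le d\le\omega$. Deciding $L(\A)\subseteq L(\B)$ for a timed automaton $\A$ and a one-clock timed counter net $\B$ of dimension $d$ is $\FF_{\Omega_d}$-complete. Moreover, $\Inc_d(K)$ is $\FF_{\Omega_d}$-hard for every infinite language $K$.
\end{theorem}

The choice $K=\Sigma^+$ gives the complexity of universality.

\begin{corollary}
For $1\le d\le\omega$, universality of one-clock timed counter nets of dimension $d$ is $\FF_{\Omega_d}$-complete, even over a one-letter alphabet.
\end{corollary}

Together the two theorems classify all deterministic clock-free nets.

\begin{corollary}\label{cor:tri}
Let $\A$ be a deterministic counter net without clocks, and let $1\le d\le\omega$. Then $\Inc_d(K(\A))$ is elementary if $K(\A)$ is finite, $\FF_{\Omega_d}$-complete if $K(\A)$ is infinite and regular, and undecidable otherwise.
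\end{corollary}

Section~\ref{sec:undec} proves Theorem~\ref{thm:dich}. Section~\ref{sec:upper} proves the upper bound of Theorem~\ref{thm:compl} and the finite case of Corollary~\ref{cor:tri}. Section~\ref{sec:lower} proves the lower bound.

\section{Undecidability Result}\label{sec:undec}

As in~\cite{Q15}, the specification describes computations of a channel machine up to insertion errors, and a counter of the model rules these errors out. Here, however, we can choose neither the letters of the model nor the moments at which its counter moves. We therefore write the computation into the timestamps alone, and we make the length of the channel follow the counter.

\subsection{Channel Machines}

Let $\Lambda$ be a finite set of \emph{labels}. It contains a \emph{send} $!m$ and a \emph{receive} $?m$ for each message $m$ from a finite set, and possibly further labels. A word over $\Lambda$ is \emph{error-free} if, when it is executed on an initially empty fifo channel, every $?m$ finds $m$ at the head, and the channel is empty at the end. A \emph{channel machine} is a finite automaton over sends and receives.

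It is undecidable whether a channel machine accepts an error-free word~\cite{BZ83}. We may assume that all accepted error-free words have the shape
\begin{equation}\label{eq:shape}
!^{\,s}\,(?\,!)^T\,?^{\,s}\qquad(s\ge2,\ T\ge0).
\end{equation}
Indeed, within this shape a machine can send the initial configuration of a Turing machine on a tape of guessed length, followed by an end marker. It can then simulate one step per rotation of the channel, guessing left moves in advance, and empty the channel once the halting state appears.

\subsection{Encoding Computations in Timestamps}

A timed word over $\Lambda$ is \emph{matched} if it is strictly monotonic and, whenever it contains $(!m,t)$, it also contains $(?m,t+1)$. A receive that does not belong to a send in this way is \emph{spurious}. This is the usual timed encoding of a channel with insertion errors~\cite{OW05,ADOQW08}.

We call a one-clock net \emph{blind} if each edge that does not reset the clock is present with every letter of the alphabet.

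\begin{lemma}\label{lem:match}
\begin{enumerate}
\item[(a)] The timed words that are not matched are accepted by a blind one-clock timed automaton with constants $0$ and $1$.
\item[(b)] Deleting the spurious receives from a matched word leaves an error-free sequence of labels.
\item[(c)] Every non-empty error-free word has a matched timing without spurious receives.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) One component guesses two consecutive letters with equal timestamps. Another resets its clock $x$ at a guessed send $!m$, and waits in an accepting location while $x<1$. From there it enters an accepting sink, resetting $x$, on any letter with $x>1$ and on any letter other than $?m$ with $x=1$.

(b) The map $t\mapsto t+1$ is an order-preserving and message-preserving bijection from the sends to the non-spurious receives.

(c) Choose timestamps from left to right. Place a receive one time unit after its send. Place any other label strictly after its predecessor and strictly before the times due for the pending receives. These due times are increasing and always lie in the future, so the construction never gets stuck.
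\end{proof}

Next we spell labels by simultaneous events, an idea from~\cite{AOW07}. Enumerate $\Lambda$ and let $r=|\Lambda|$. Cut a timed word $w$ over $\Sigma$ into \emph{slots} of $r$ letters, ignoring an incomplete last slot. The \emph{time} of a slot is its first timestamp. Its \emph{label} is the $j$-th element of $\Lambda$, where $j$ is the number of its letters that carry this timestamp. The slots form a timed word $\dec(w)$ over $\Lambda$, or the empty word.

\begin{example}
For $r=3$, the timestamps $0.2,\,0.2,\,0.3,\,0.5,\,0.6,\,0.6,\,0.9$ spell the second label at time $0.2$ and the first label at time $0.5$.
\end{example}

\begin{lemma}\label{lem:slot}
\begin{enumerate}
\item[(a)] From a blind one-clock net $\B'$ over $\Lambda$ one can compute in polynomial time a one-clock net over $\Sigma$ that accepts $w$ if, and only if, $\dec(w)$ is empty or in $L(\B')$. The dimension is unchanged, and the only new constant is $0$.
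\item[(b)] Let $u\in\Sigma^+$. Every strictly monotonic word over $\Lambda$ of length $\lfloor |u|/r\rfloor$ equals $\dec(w)$ for some timing $w$ of $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On the first letter of a slot, the new net guesses an edge of $\B'$ and executes its guard, update and reset. If the edge resets the clock, the net uses the guards $x=0$ and $x>0$ on the next $r-1$ letters to verify that the slot has the label of the edge. Otherwise it skips these letters, which is correct by blindness. After a slot that ends in an accepting location of $\B'$, it may read up to $r-1$ more letters and accept. It also accepts all words shorter than $r$.

(b) To spell the $j$-th label at time $t$, put $j$ letters at time $t$ and the other $r-j$ slightly later, before the next slot. Put the leftover letters after the last slot.
\end{proof}

\subsection{Non-Regular Nets Have Unbounded Descents}

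A \emph{weight function} $W:\Sigma^*\to\mathbb Z$ is given by a complete deterministic finite automaton with transition weights in $\{-1,0,1\}$; the value $W(u)$ is the total weight of the path of $u$. A language $K$ has \emph{unbounded descents} if there are a weight function $W$ and $c\in\N$ such that
\begin{enumerate}
\item[(D1)] $W(u)\ge0$ for every prefix $u$ of a word in $K$, and
\item[(D2)] for every $b$ there is a word $uvz\in K$ with $W(u)\ge b$ and $W(uv)\le c$.
\end{enumerate}
The next lemma adapts the classical regularity criterion for Petri nets~\cite{VV81} to accepting locations.

\begin{lemma}\label{lem:desc}
If $\A$ is a deterministic net without clocks and $K(\A)$ is not regular, then $K(\A)$ has unbounded descents.
\end{lemma}

\begin{proof}
Call a state \emph{live} if an accepting location can be reached from it in zero or more steps. The initial state is live, as $K(\A)\neq\emptyset$. Increasing counters preserves liveness. By Dickson's Lemma there is thus a $c$ such that liveness is unaffected by truncating counter values at $c$.

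Each counter defines a weight function on the graph of $\A$, completed by a sink. It satisfies (D1) by determinism. Suppose that none of these functions satisfies (D2) with this $c$. Then there is $b>c$ such that, on a run ending in a live state, a counter that has once reached $b$ stays above $c$.

Consider the finite automaton that simulates $\A$, but replaces a counter permanently by $\infty$ once it reaches $b$. It allows a step if no finite counter becomes negative and the new state, with $\infty$ read as $c$, is live. We claim that it has a run on $u$ exactly if $\A$ has a run on $u$ ending in a live state, and that the two runs then agree up to the replacement.

Assume this for $u$. The counters replaced by $\infty$ exceed $c$ after $u$, so they are at least $c$ after one more edge. Hence they do not block this edge, and reading them as $c$ does not affect liveness. This proves the claim by induction. States with an accepting location are live, so $K(\A)$ is regular, a contradiction.
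\end{proof}

\subsection{The Reduction}

Theorem~\ref{thm:dich} follows from Lemma~\ref{lem:desc} and the next proposition, which holds for arbitrary languages.

\begin{proposition}
If $K$ has unbounded descents, then $\Inc_0(K)$ is undecidable, even for specifications with constants $0$ and $1$.
\end{proposition}

\begin{proof}
Let $W$ and $c$ satisfy (D1) and (D2), and let $\cm$ be a channel machine as above. Let $\Lambda$ consist of the labels of $\cm$, the labels $!\Box$ and $?\Box$ for a new message $\Box$, and a label $\idle$. Let $r=|\Lambda|$, and group slots into \emph{blocks} of three. For a word over $\Sigma$ whose first $i$ blocks form the prefix $u_i$, put
\[
q_i=\big\lfloor W(u_i)/(c+3r)\big\rfloor .
\]
Then $q_0=0$ and $q_i-q_{i-1}\in\{-1,0,1\}$. A finite automaton can compute these differences by storing $W$ modulo $c+3r$. Let $L(\cm)$ be the set of timed words $w$ over $\Sigma$ such that:
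\begin{enumerate}
\item[(C1)] $\dec(w)$ is non-empty and matched.
\item[(C2)] Erasing $\idle$, $!\Box$ and $?\Box$ from the labels of $\dec(w)$ gives a word accepted by $\cm$.
\item[(C3)] For some $j$, the word has at least $j$ complete blocks, in each block $i\le j$ the number of sends minus the number of receives is $q_i-q_{i-1}$, and all later slots have the label $\idle$.
\end{enumerate}
Violations of (C1) are recognized using Lemmas~\ref{lem:match}(a) and~\ref{lem:slot}(a). Conditions (C2) and (C3) are regular properties of the sequence of letters, if each letter is marked with whether its delay is zero. An automaton that resets its clock on every letter can read these marks. So we can construct a one-clock timed automaton $\B$, with constants $0$ and $1$, for the complement of $L(\cm)$. It remains to show that $L(\cm)$ contains a timing of a word in $K$ if, and only if, $\cm$ accepts an error-free word.

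\smallskip\noindent\emph{Excluding faulty computations.}
Let $w\in L(\cm)$ be a timing of a word in $K$. By (C3) and (D1), the number of sends minus the number of receives is $q_j\ge0$. By (C1), every send has its own receive, so no receive is spurious. By Lemma~\ref{lem:match}(b) the sequence of labels is error-free. It remains so when $\idle$, $!\Box$ and $?\Box$ are erased, and by (C2) the result is accepted by $\cm$.

\smallskip\noindent\emph{Embedding an error-free computation.}
Let $\cm$ accept an error-free word $\rho$ of shape~\eqref{eq:shape}, and let $D=2^{T+1}$. Apply (D2) with $b=(c+3r)sD+3r$, and round $|u|$ and $|uv|$ down to block boundaries. This gives a word in $K$ and indices $i_0<j$ with $q_{i_0}\ge sD$ and $q_j=0$. Take the least such $j>i_0$.

We first place sends and receives without fixing their messages. Block $i\le j$ contains
\begin{itemize}
\item one send, if $q_i>q_{i-1}$;
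\item one receive, if $q_i<q_{i-1}$ and either $i\le i_0$ or $i=j$;
\item two receives followed by one send, if $q_i<q_{i-1}$ and $i_0<i<j$.
\end{itemize}
All other slots have the label $\idle$. After block $i\le j$ the channel holds $q_i$ entries. No receive meets an empty channel, by (D1) and because $q_{i-1}\ge2$ in the third case.

Number the entries in the order in which they are sent. In a block of the third kind, call the entry sent the \emph{heir} of the two entries received. Every entry $t$ received after block $i_0$, except the very last one, has an heir $\eta(t)$. Heirs are assigned in order, and each to two entries. Hence, for $t<t'$ with heirs,
\begin{equation}\label{eq:heir}
\eta(t')-\eta(t)\ge\lfloor (t'-t)/2\rfloor .
\end{equation}

Let $t_1$ be the head of the channel after block $i_0$. Put $t_k=t_1+(k-1)D$ for $k\le s$, and $t_{k+s}=\eta(t_k)$ for $1\le k\le T$. By induction, these entries exist and
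\[
t_{k+1}-t_k\ \ge\ 2^{\,T+1-\lfloor (k-1)/s\rfloor}\ \ge\ 2\qquad(1\le k<T+s).
\]
For $k<s$ this holds by definition. For $k=s$ it holds because $\eta(t_1)$ is sent after block $i_0$, so that $\eta(t_1)\ge t_1+sD$. For $k>s$ it follows from~\eqref{eq:heir}. When $\eta(t_k)$ is needed, the entry $t_{k+1}>t_k$ is already defined because $s\ge2$. So $t_k$ is not the last entry and has an heir.

Thus no block receives two of the $t_k$, and the operations on them occur in the following order. First $t_1,\dots,t_s$ are sent. Then, for $k=1,\dots,T$, one block receives $t_k$ and sends $t_{k+s}$. Finally $t_{T+1},\dots,t_{T+s}$ are received. This is the shape~\eqref{eq:shape}.

Give $t_k$ the $k$-th message sent in $\rho$, and give all other entries the message $\Box$. The resulting sequence of labels is error-free and satisfies (C2) and (C3). Lemmas~\ref{lem:match}(c) and~\ref{lem:slot}(b) provide a timing of our word that lies in $L(\cm)$.
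\end{proof}

\section{The Upper Bound}\label{sec:upper}

A sequence $x_1,x_2,\dots$ in a quasi-order is \emph{bad} if there are no $i<j$ with $x_i\sqsubseteq x_j$. We write $\up x$ for the set of all $y$ with $x\sqsubseteq y$.

For a finite set $Q$ and finite $d\ge1$, let $P$ be the set of finite subsets of $Q\times\N^d$. Put $S\sqsubseteq S'$ if for each $(q,u)\in S$ there is $(q,u')\in S'$ with $u\le u'$. Let $|S|$ be the largest number occurring in $S$, or $0$ if there is none. Words over $P$ are ordered by embedding: $x\sqsubseteq y$ if $x$ is letterwise below a subsequence of $y$. For such a word, $|x|$ is the maximum of its length and of the norms of its letters.

The order on sets used in~\cite{Q15} requires an injection from $S$ to $S'$. We drop this requirement in order to obtain the exact bound.

\subsection{Shortest Counterexamples}

Let $\A$ be a timed automaton and $\B$ a one-clock net of dimension $d$. We may assume that $\A$ has a clock and that $d\ge 1$. Let $\cmax$ be the largest constant in $\A$ and $\B$. We use a variant of the encodings in~\cite{OW04,Q15}.

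Fix a timed word $(a_1,t_1)\dots(a_\ell,t_\ell)$ and a run of $\A$ on it. The \emph{items} at position $i$ are the following triples of a name, a clock value and a vector:
\begin{itemize}
\item all states $(l,v,u)$ that $\B$ can reach on the first $i$ letters;
\item the triples $((l,y),\nu(y),\vec0)$, where $(l,\nu)$ is the state of $\A$ after $i$ letters and $y$ is a clock of $\A$.
\end{itemize}
The \emph{region} of a value $v$ consists of $\min(\lfloor v\rfloor,\cmax+1)$ and a bit telling whether $v$ is an integer. Group the items by the fractional parts of their values, list the groups in increasing order, and replace values by regions. This yields a word $x_i\in P^*$, where $Q$ is the set of pairs of a name and a region. At most $i+1$ clock values occur and the counters are at most $i$, so $|x_i|\le i+1$.

\begin{lemma}\label{lem:bad}
For a shortest word $w\in L(\A)\setminus L(\B)$ and an accepting run of $\A$ on $w$, the sequence $x_1,\dots,x_\ell$ is bad.
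\end{lemma}

\begin{proof}
Suppose that $x_i\sqsubseteq x_j$ with $i<j$. The embedding maps the fractional parts at position $i$ increasingly to fractional parts at position $j$, and it preserves being zero and being non-zero. Extend it to an increasing bijection $\sigma$ of $\mathbb R$ with $\sigma(0)=0$ and $\sigma(s+1)=\sigma(s)+1$. Each item at $i$, with value $v$ and vector $u$, then has a \emph{partner} at $j$. The partner has the same name, a vector $u'\ge u$, and a value $v'$ such that $v'=\sigma(v)$ or $v,v'>\cmax$.

Let $\tau(s)=-\sigma^{-1}(-s)$. Let $w'$ consist of the first $i$ letters of $w$, followed by the letters $(a_k,\,t_i+\tau(t_k-t_j))$ for $k>j$. For every integer $c$ and every comparison $\sim$,
\[
v+\tau(s)\sim c\iff\sigma(v)+s\sim c,\qquad
\tau(s')-\tau(s)\sim c\iff s'-s\sim c .
\]
So a clock passes the same guards on the new suffix, starting from the value of an item, as on the old suffix, starting from the value of its partner. The first equivalence covers the time up to its next reset, where the case $v,v'>\cmax$ is immediate. The second covers the time afterwards.

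The partners of the items of $\A$ at $i$ are its items at $j$. Hence $\A$ accepts $w'$. An accepting run of $\B$ on $w'$ would pass through an item at position $i$. Its remaining edges could also be taken from the partner, whose counters are no smaller, and so $\B$ would accept $w$. Thus $w'$ is a shorter word in $L(\A)\setminus L(\B)$, a contradiction.
\end{proof}

\subsection{Ranking Bad Sequences}

Let $g:\N\to\N$ be monotone. A \emph{$g$-ranking} of a quasi-order with a norm is a set of pairs $(Y,\alpha)$ of a subset and an ordinal, with the following property. For each pair $(Y,\alpha)$ and each $y\in Y$ there is a pair $(Y',\alpha')$ with
\[
Y\setminus\up y\subseteq Y',\qquad \alpha'<\alpha,\qquad \nm{\alpha'}\le g(\nm\alpha+|y|).
\]
Tight bounds for bad sequences of finite subsets of $\N^d$ are due to Balasubramanian~\cite{B20}. The decomposition in Lemma~\ref{lem:words} is the standard one behind bounds for Higman's Lemma, see~\cite{SS11,HSS12}. We prove both steps in a form that allows us to compose them.

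\begin{lemma}\label{lem:sets}
For $g(a)=a+2a\,(a^2+3a+1)!$, there is a $g$-ranking of $P$ that contains $(P,\omega^{\omega^{d-1}|Q|})$.
\end{lemma}

\begin{proof}
A \emph{box} is a set $\{q\}\times I_1\times\dots\times I_d$ in which each $I_k$ is $\N$ or a singleton. Its dimension is the number of factors $\N$. For a finite list $E$ of boxes, let $[E]$ be the set of finite subsets of their union. The \emph{rank} of $E$ is $\omega^\eta\cdot(c+1)!$. Here $c$ is the number of boxes of dimension $0$, and $\eta$ is the natural sum of one term $\omega^{j-1}$ for each box of dimension $j\ge1$. The ranking consists of all finite unions of sets $[E]$, each paired with the natural sum of the ranks of its lists. The list of all boxes $\{q\}\times\N^d$ gives the required pair.

Let $(Y,\alpha)$ be a pair, let $E$ be one of its lists, and let $S\in[E]$. For a box $B$ in $E$, let $u_B$ be the element of $B$ whose free coordinates all equal $|S|$. If $B$ has dimension $j$, then $B\setminus\up u_B$ is a union of $j|S|$ boxes of dimension $j-1$. Let $E_B$ arise from $E$ by replacing $B$ with these boxes.

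Let $S'\in[E]$ with $S\not\sqsubseteq S'$. Some $u\in S$ is below no element of $S'$. If $B$ is a box of $E$ containing $u$, then $u\le u_B$, and so $S'\in[E_B]$. We may therefore replace $E$ by all the lists $E_B$.

If $B$ has dimension $0$, then $E_B$ has rank $\omega^\eta\cdot c!$. Otherwise the exponent decreases, and the rank is below $\omega^\eta$. Since $c\cdot c!<(c+1)!$, the new ranks have a smaller sum than the rank of $E$.

Finally let $a=\nm\alpha+|S|$. The list $E$ has at most $2a$ boxes, each of dimension at most $a+1$. So each $E_B$ has at most $a^2+3a$ boxes, and its rank has norm at most $(a^2+3a+1)!$. This gives the bound $g(a)$.
\end{proof}

\begin{lemma}\label{lem:words}
If $P$ has a $g$-ranking containing $(P,\beta_0)$, then $P^*$ has a $g'$-ranking containing $(P^*,\omega^{\omega^{\beta_0}})$, where $g'(a)=a+a^2(1+a+g(a))$.
\end{lemma}

\begin{proof}
Each pair $(Y,\beta)$ of the given ranking yields two \emph{atoms}: $Y^*$, of weight $\omega^\beta$, and $Y^?=Y\cup\{\varepsilon\}$, of weight $\beta$. A concatenation of atoms has rank $\omega^\xi$, where $\xi$ is the natural sum of their weights. The new ranking consists of all finite unions of concatenations, each paired with the natural sum $\alpha$ of their ranks.

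Let $x$ lie in one of the concatenations $A_1\cdots A_r$, say $x=x_1\cdots x_r$ with $x_i\in A_i$. Let $z=z_1\cdots z_r$ with $z_i\in A_i$ and $x\not\sqsubseteq z$. Then $x_i\not\sqsubseteq z_i$ for some $i$, and this $x_i$ is a non-empty word $y_1\dots y_m$. Let $A_i$ come from $(Y,\beta)$, and let $(Y_k,\beta_k)$ be the pair that the given ranking provides for $y_k\in Y$. If $A_i=Y^?$, then $z_i\in Y_1^?$. If $A_i=Y^*$, then a greedy attempt to embed $x_i$ in $z_i$ shows that
\[
z_i\in Y_1^*\,Y^?\,Y_2^*\cdots Y^?\,Y_m^* .
\]
In both cases the new atoms together weigh less than $A_i$. This is because $\beta_k<\beta<\omega^\beta$, and the ordinals below $\omega^\beta$ are closed under $\oplus$.

Replace $A_1\cdots A_r$ by the concatenations obtained in this way, one for each $i$ with $x_i\ne\varepsilon$. Their ranks are smaller powers of $\omega$, so the total rank decreases. With $a=\nm\alpha+|x|$, there are at most $a$ of them, and each rank has norm at most $a+a(a+g(a))$.
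\end{proof}

\subsection{The Algorithm}

Two changes to a timed word affect neither the sequences of edges that form runs nor the words $x_i$. The first applies to all timestamps an increasing bijection of $\mathbb R$ that fixes $0$ and commutes with adding $1$. The second shortens a delay by an integer, keeping it above $\cmax+1$. Among the words of length $\ell$, it is therefore enough to consider those whose delays are multiples of $1/(\ell+1)$ and at most $\cmax+2$. In particular, $\Inc_\omega(K)$ is elementary for finite $K$.

In round $\ell=1,2,\dots$, the algorithm enumerates these words and the runs of $\A$ on them. It answers ``no'' if it finds a word in $L(\A)\setminus L(\B)$. Otherwise it answers ``yes'' if none of the sequences $x_1,\dots,x_\ell$ is bad, and goes on if one is. Prefixes of bad sequences are bad, so the answers are correct by Lemma~\ref{lem:bad}.

Let $n$ be the sum of $|Q|$, $d$ and the input size; it is elementary in the input size. The first $\ell+1$ rounds take time at most $f(n+\ell)$ for an elementary $f$. Fix a strictly increasing elementary $h$ with $h(a)>\max(a,f(a),g'(2a+2))$. It does not depend on the input.

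Suppose that round $\ell$ finds a bad sequence $x_1,\dots,x_\ell$. Start from the pair $(P^*,\alpha_0)$ given by Lemmas~\ref{lem:sets} and~\ref{lem:words}, and apply the ranking property to $x_1,\dots,x_\ell$ in turn. By badness, the remaining words always lie in the current set. We obtain
\[
\omega^{\Omega_d}>\omega^{\omega^{\omega^{\omega^{d-1}|Q|}}}=\alpha_0>\dots>\alpha_\ell,
\qquad \nm{\alpha_i}\le g'(\nm{\alpha_{i-1}}+i+1).
\]
By induction $\nm{\alpha_i}\le h^i(n)$. By (S3), $h^{\ell+1}(n)\le F_{h,\Omega_d}(n)$. This bounds $\ell$, and it bounds the running time $f(n+\ell)\le h^{\ell+1}(n)$. By (S2) the problem is in $\FF_{\Omega_d}$ for fixed $d$. Since $\alpha_0<\omega^{\Omega_\omega}$ for every $d$, the same argument gives $\FF_{\Omega_\omega}$ for unrestricted dimension.

\section{The Lower Bound}\label{sec:lower}

We follow the scheme developed for lossy systems in~\cite{CS08,Sn10,HSS12}. A faulty machine computes a large number, simulates a Minsky machine within this budget, and then runs the first computation backwards. Errors can only increase the number represented, so a return to the starting point shows that the simulation was correct.

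Our task is to carry out such computations on words of \emph{sets} of vectors, using exactly $d$ counters. Throughout this section, $d\ge1$ and $k\ge1$ are integers.

\subsection{Set Programs}

A \emph{point} is a vector in $\{0,\dots,k\}\times\N^d$, with entries numbered from $0$ to $d$. For finite sets of points, $X\sqsubseteq X'$ means that each point of $X$ is componentwise below some point of $X'$. Let $X\up b=\{u\in X\mid u\ge b\}$.

A \emph{set program} is a finite automaton whose transitions carry instructions. It has finitely many registers, each holding a finite set of points, among them a buffer $R$. It also has a fifo channel of \emph{cells}. A cell consists of a tag $\tau\in\{\mathsf a,\#,\$\}$ and a finite set of points. The registers and the channel are initially empty. There are three kinds of instructions.
\begin{itemize}
\item The instruction $!\tau$ appends the cell $(\tau,R)$ to the channel.
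\item The instruction $?\tau$ removes the first cell, which must have tag $\tau$, and stores its set in $R$.
\item A \emph{rule} guesses finitely many parameters in $\N$. It then performs tests $X\up b=\emptyset$, and simultaneous assignments whose right-hand sides are finite unions of sets $X\up b$ and of singletons of points $\{b\}$. In each vector $b$, entry $0$ is a constant, and the other entries are affine functions of the parameters with coefficients in $\N$.
\end{itemize}
This describes the \emph{exact} executions. A \emph{faulty} execution may deviate from them in two ways. An assignment may store any finite set above its right-hand side with respect to $\sqsubseteq$. An instruction $?\tau$ may be \emph{spurious}, in which case it empties $R$ and leaves the channel unchanged. An execution is \emph{successful} if it ends in an accepting state with an empty channel.

\begin{lemma}\label{lem:sim}
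From a set program one can compute in elementary time a blind one-clock net $\B'$ of dimension $d$ such that:
\begin{enumerate}
\item[(a)] If the program has a successful exact execution, then $\B'$ rejects a strictly monotonic word of every sufficiently large length.
\item[(b)] If $\B'$ rejects some word, then the program has a successful faulty execution.
\end{enumerate}
\end{lemma}

\begin{proof}
As in~\cite{HT14}, the data are kept in the set of all states that the net can reach.

\smallskip\noindent\emph{Step 1: decomposing rules.}
Split each register $X$, according to entry $0$, into \emph{places} $X^0,\dots,X^k$ holding subsets of $\N^d$. A \emph{move} is a set of triples $(U,e,U')$ with places $U,U'$ and $e\in\{-1,0,1\}^d$. It simultaneously replaces each place $U'$ by the union of the sets $(U+e)\cap\N^d$ over its triples $(U,e,U')$. Moves can thus keep, copy, clear, unite and translate places. We add auxiliary places, among them a place $O$ that always holds $\{\vec0\}$ and a place $\mathit{Err}$ that always keeps its elements. To \emph{assert} that a place is empty, we add it to $\mathit{Err}$.

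A rule is implemented as follows. Write $\bar b$ for a vector $b$ without its entry $b_0$. For each $b$ in the rule, set an auxiliary place $V_b$ to $\{\vec0\}$. For each occurrence of an expression $X\up b$ and each $i$ with $b_0\le i\le k$, copy $X^i$ to an auxiliary place $Z$.

For each parameter run a loop, whose number of iterations is the value guessed. One iteration adds the coefficient vector of this parameter in $\bar b$ to $V_b$ and subtracts it from the corresponding places $Z$, for all $b$. The constant parts are treated once in the same way. Now
\[
V_b=\{\bar b\},\qquad Z=\{u-\bar b\mid u\in X^i,\ u\ge\bar b\}.
\]
If $Z$ belongs to a test, assert that it is empty. Otherwise do the following for each unit vector $e_j$. Copy $V_b$ to a place $V$. Any number of times, add $e_j$ to $Z$ and subtract it from $V$. Then subtract $e_j$ from $V$ once more, and assert that $V$ is empty. This assertion holds exactly if the loop ran at least $b_j$ times.

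Finally form the required unions, using $V_b$ for $\{b\}$, and clear the working places. If $\mathit{Err}$ stays empty, this is a faulty execution of the rule. Every exact execution of the rule is obtained by running the last loops exactly $b_j$ times.

\smallskip\noindent\emph{Step 2: the net.}
Let $\Lambda$ consist of the moves used, the labels $!\tau$ and $?\tau$, and $\idle$. Define a net whose locations are the places and $k+1$ waiting locations $w_0,\dots,w_k$. The initial location is $O$, and the only accepting one is $\mathit{Err}$.

A move contributes its triples as edges. The labels $\idle$ and $!\tau$ have self-loops on all places, and $?\tau$ has self-loops on all places except $R^0,\dots,R^k$. In addition, $!\tau$ leads from $R^i$ to $w_i$. All these edges reset the clock. For every label, $w_i$ has a self-loop with guard $x<1$ and an edge to $R^i$ with guard $x=1$, both without reset. Only the edges given by triples change counters. This net is blind.

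On a matched word, induction on prefixes shows the following. The vectors reachable in a place are the content of that place. The vectors reachable in $w_0,\dots,w_k$ with clock value $v$ form the cell sent $v$ time units ago and not yet received. A receive moves the cell sent one time unit earlier to $R$, and a spurious receive leaves $R$ empty.

Let $\B'$ be the union of this net, the automaton of Lemma~\ref{lem:match}(a), and a finite automaton. The latter resets its clock on every edge, and it accepts all label sequences except those that consist of an accepting path of the decomposed program followed by a word in $\idle^*$. Then $\B'$ rejects exactly the matched words that follow the program and keep $\mathit{Err}$ empty. Both claims now follow from Step~1 and Lemma~\ref{lem:match}(b),(c).
\end{proof}

\subsection{Encoding Ordinals by Sets}

Write a point as $(p,i)$, where $p=(p_0,\dots,p_{d-1})$ and $i$ is the \emph{height}. In this subsection the vectors $p$ are compared lexicographically. Let $\hgt(X)$ be the greatest height in $X$, with $\hgt(\emptyset)=0$. A number $n$ is stored as $\langle n\rangle=\{(\vec0,n)\}$.

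For $1\le i\le\hgt(X)$, the \emph{row} $X[i]$ is the greatest $p$ such that $X$ contains a point $(p,i')$ with $i'\ge i$. Define
\[
o(p)=\omega^{d-1}p_0+\dots+\omega^0p_{d-1},\qquad
o(X)=\omega^{o(X[1])}+\dots+\omega^{o(X[\hgt(X)])}.
\]
Using one coordinate for the position in a Cantor normal form is an idea from \cite[Lemma~3.1]{B20}, attributed there to Abriola, Schmitz and Schnoebelen. Rows are non-increasing, so values $o(X)$ compare as their row sequences do lexicographically. Also, $X\sqsubseteq X'$ implies $o(X)\le o(X')$ and $\hgt(X)\le\hgt(X')$.

The values form the set $\Gamma$ of ordinals below $\omega^{\omega^{d-1}(k+1)}$. Call $X$ \emph{$n$-bounded} if the entries $1,\dots,d$ of its points are at most $n$. The values of the $n$-bounded sets form a finite set $\Gamma_n$, which contains every $\gamma\in\Gamma$ with $\nm\gamma\le n$. For $\gamma>0$ let
\[
\pre_n(\gamma)=\max\{\delta\in\Gamma_n\mid\delta<\gamma\}.
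\]
This is monotone in $n$ and in $\gamma$.

We now compute $\pre_n$ and its inverse. The set $X_{>p}=\{(q,i)\in X\mid q>p\}$ is the union of the sets $X\up(p_0,\dots,p_{j-1},p_j+1,0,\dots,0)$ for $j<d$. If $p_j$ is the last non-zero entry of $p$, let $p^-=(p_0,\dots,p_{j-1},p_j-1,n,\dots,n)$. The following operations act on registers $X,Y,N$ and have parameters $p$, $m\ge1$ and $n$.
\begin{description}
\item[Down:] Test that $\hgt(N)\le n$ and $\hgt(X)\le m$. Assign
\[
X:=X\cup\{(p,m)\},\qquad Y:=X_{>p}\cup\{(p,m-1),\,(p^-,n)\},
\]
omitting $(p^-,n)$ if $p=\vec0$.
\item[Up:] Test that $Y$ is $n$-bounded and has no point $(q,i)$ with $q\ge p$ and $i\ge m$. Assign
\[
X:=X\cup Y_{>p}\cup\{(p,m)\},\qquad N:=N\cup\langle n\rangle .
\]
\end{description}
Each operation is a finite choice of rules. To see this, fix $p_0$ and the index $j$ (or the case $p=\vec 0$), and write each parameter that must be positive as $y+1$.

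\begin{example}
Let $d=2$ and $X=\{(1,0,2),(0,5,3)\}$, so $o(X)=\omega^\omega\cdot2+\omega^5$. Down with $p=(0,5)$, $m=3$ and $n=5$ gives $Y=\{(1,0,2),(0,5,2),(0,4,5)\}$, with $o(Y)=\omega^\omega\cdot2+\omega^4\cdot3$.
\end{example}

\begin{lemma}\label{lem:updown}
Consider exact executions, and let $X'$ be the new content of $X$.
\begin{enumerate}
\item[(a)] After Down, $o(X')>0$ and $o(Y)\ge\pre_n(o(X'))$.
\item[(b)] After Up, $o(X')>0$ and $o(Y)\le\pre_n(o(X'))$.
\item[(c)] Let $X$ be $n$-bounded, $o(X)>0$ and $\hgt(N)=n$. Put $m=\hgt(X)$ and $p=X[m]$. Then Down is enabled, $X'=X$, and $Y$ becomes an $n$-bounded set with $o(Y)=\pre_n(o(X))$. This $Y$ passes the tests of Up for the same parameters, and $Y_{>p}\cup\{(p,m)\}\subseteq X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set $X'$ has exactly $m$ rows, all at least $p$. If $X'[m]>p$, then these are the rows of $X_{>p}\subseteq Y$, so $o(Y)\ge o(X')$.

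Now let $X'[m]=p$. The rows of $Y$ are $X'[1],\dots,X'[m-1]$, followed, if $p\ne\vec0$, by $p^-$ in the positions $m,\dots,n$. Take an $n$-bounded set of value below $o(X')$. Either its value is at most that of the first $m-1$ rows of $X'$, or it starts with these rows and continues, up to position at most $n$, with rows $q<p$. In the second case $q_1,\dots,q_{d-1}\le n$ gives $q\le p^-$. In both cases its value is at most $o(Y)$.

(b) Let $Z=Y_{>p}\cup\{(p,m)\}$. For $i<m$ we have $Z[i]\ge Y[i]$ whenever $Y[i]$ exists. Further $Z[m]\ge p$, while $Y[m]$ is smaller than $p$ or does not exist. Hence $o(Y)<o(Z)\le o(X')$. By the first test, $o(Y)\in\Gamma_n$.

(c) We have $(p,m)\in X$, so $X'=X$ and the second case of (a) applies. It shows that $o(Y)<o(X)$. As $Y$ is $n$-bounded, equality holds in (a). Finally $Y_{>p}=X_{>p}$, and this set has no point of height at least $m$, because $X[m]=p$.
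\end{proof}

\subsection{A Monotone Rewriting System}

A \emph{code} is a pair $(x,n)$ with $x\in(\Gamma\cup\{\#\})^*$ and $n\ge1$. We write $x\sqsubseteq x'$ if $x$ embeds in $x'$, where ordinals are compared as usual and $\#$ is comparable only to itself. We write $(x,n)\sqsubseteq(x',n')$ if also $n\le n'$. A code that contains $\#$ has a unique \emph{successor}:
\begin{align}
(\#\,z,\ n)&\ \to\ (z,\ 2n),\label{eq:r1}\\
(w\,\gamma\,\#\,z,\ n)&\ \to\ (w\,\delta^n\,\#^n\,\gamma\,z,\ 2n).\label{eq:r2}
\end{align}
Here $w\in\Gamma^*$, $\gamma\in\Gamma$, and $\delta^n$ denotes $n$ copies of $\delta=\pre_n(\gamma)$. These copies are omitted if $\gamma=0$.

The words are in the style of the codes of~\cite{CS08,HSS12}. We never bring them into a normal form, so our programs will not have to compare two sets.

For a word $w$ whose ordinal letters are $\gamma_1,\dots,\gamma_j$, let $\beta(w)$ be the ordinal sum $\omega^{\gamma_1}+\dots+\omega^{\gamma_j}$. If $w_1,\dots,w_s$ are the prefixes of $x$ that precede its symbols $\#$, by increasing length, let
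\[
\pi(x)=\omega^{\beta(w_s)}+\dots+\omega^{\beta(w_1)} .
\]

\begin{lemma}\label{lem:step}
If $(x,n)\to(x',2n)$, then $\pi(x')<\pi(x)$. Moreover, every $\alpha<\pi(x)$ with $\nm\alpha\le n$ satisfies $\alpha\le\pi(x')$.
\end{lemma}

\begin{proof}
For~\eqref{eq:r1} we have $\pi(x)=\pi(x')+1$. For~\eqref{eq:r2}, let $\theta=\omega^\delta n$ if $\gamma>0$, and $\theta=0$ otherwise. Since $\theta+\omega^\gamma=\omega^\gamma$, the symbols $\#$ in $z$ contribute the same ordinal $\rho$ before and after the step. Thus
\[
\pi(x')=\rho+\omega^{\beta(w)+\theta}\,n\ <\ \rho+\omega^{\beta(w)+\omega^\gamma}=\pi(x).
\]
For the second claim we use that $\nm\xi\le\nm{\zeta+\xi}$, because the normal form of $\xi$ is a suffix of that of $\zeta+\xi$.

An ordinal $\xi<\omega^\gamma$ of norm at most $n$ has at most $n$ terms, with exponents in $\Gamma_n$ and below $\gamma$. So $\xi\le\theta$. Hence every ordinal of norm at most $n$ below $\beta(w)+\omega^\gamma$ is at most $\beta(w)+\theta$.

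If $\alpha\le\rho$ there is nothing to prove. Otherwise $\alpha=\rho+\alpha'$, where $\alpha'$ has at most $n$ terms, with exponents of norm at most $n$ and below $\beta(w)+\omega^\gamma$. Therefore $\alpha'\le\omega^{\beta(w)+\theta}n$.
\end{proof}

So rewriting terminates. Let $V(x,n)$ be the number in the last code reached from $(x,n)$. Clearly $V(x,n)\ge n$.

\begin{lemma}\label{lem:value}
\begin{enumerate}
\item[(a)] If $(x,n)\sqsubseteq(y,n')$, then $V(x,n)\le V(y,n')$.
\item[(b)] If $\alpha\le\pi(x)$ and $\nm\alpha+m\le n$, then $V(x,n)\ge H^\alpha(m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use induction on $\pi(y)$. If $y$ contains no $\#$, then neither does $x$, and the claim is $n\le n'$. Otherwise let $(y,n')\to(y',2n')$. It suffices to show that $(x,n)$ or its successor is below $(y',2n')$. So assume $x\not\sqsubseteq y'$.

If $y=\#y'$, then $x=\#x'$ with $x'\sqsubseteq y'$, as required. Now let $y=w\gamma\#z$ with $w\in\Gamma^*$. Both $w\gamma z$ and $w\#z$ embed in $y'$. So the embedding of $x$ in $y$ uses both the displayed $\gamma$ and the displayed $\#$. Hence $x=w_1\gamma_1\#z_1$ with $w_1\sqsubseteq w$, $\gamma_1\le\gamma$ and $z_1\sqsubseteq z$. By the monotonicity of $\pre$, the successor of $(x,n)$ embeds in $(y',2n')$ factor by factor.

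(b) We use induction on $\pi(x)$. If $\alpha=0$, then $V(x,n)\ge n\ge m$. Otherwise $(x,n)$ has a successor $(x',2n)$. Let $(\alpha',m')$ be $(\alpha-1,m+1)$ if $\alpha$ is a successor ordinal, and $(\alpha[m],m)$ if it is a limit. Then $H^\alpha(m)=H^{\alpha'}(m')$, $\nm{\alpha'}\le n$ and $\nm{\alpha'}+m'\le2n$. Lemma~\ref{lem:step} gives $\alpha'\le\pi(x')$, so the induction hypothesis applies.
\end{proof}

\subsection{Rewriting Forwards and Backwards}

We use four rules for numbers, each with one parameter $y$.
\begin{center}
\begin{tabular}{lll}
rule & test & assignment\\\hline
increment $C$ & $\hgt(C)\le y$ & $C:=\langle y+1\rangle$\\
decrement $C$ & $\hgt(C)\le y+1$ & $C:=\langle y\rangle$\\
double & $\hgt(N)\le y$ & $N:=\langle 2y\rangle$\\
halve & $\hgt(N)\le 2y+2$ & $N:=\langle y+1\rangle$
\end{tabular}
\end{center}
Each rule can produce the intended height, provided that we decrement only positive numbers and halve only positive even numbers. No faulty execution produces a smaller height. We also use the following abbreviations, where $(\cdot)^*$ denotes arbitrary repetition.
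\begin{center}
\begin{tabular}{ll}
send $X$ & $R:=X$; $!\mathsf a$\\
receive $X$ & $?\mathsf a$; $X:=R$\\
copy & $(?\mathsf a;\ !\mathsf a)^*$\\
finish & $\big((?\mathsf a;\ !\mathsf a)\text{ or }(?\#;\ !\#)\big)^*$; $?\$$; $!\$$\\
repeat$(I)$ & $C:=N$; $(I;\text{ decrement }C)^*$; test $\hgt(C)=0$\\
count$(I)$ & $C:=\emptyset$; $(I;\text{ increment }C)^*$; $N:=N\cup C$
\end{tabular}
\end{center}
Even in a faulty execution, repeat$(I)$ executes $I$ at least $\hgt(N)$ times. After count$(I)$, the number of executions of $I$ is at most $\hgt(N)$.

Suppose that the channel holds cells tagged $\mathsf a$ or $\#$, followed by one cell tagged $\$$. Reading $(\mathsf a,X)$ as $o(X)$, and ignoring the sets in the other cells, we obtain a word $x$ over $\Gamma\cup\{\#\}$. The \emph{current code} is $(x,\hgt(N))$. The forward \emph{passes} F1 and F2 implement~\eqref{eq:r1} and~\eqref{eq:r2}. The backward passes B1 and B2 implement their inverses.
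\begin{description}
\item[F1:] $?\#$; double; finish.
\item[F2:] copy; receive $X$; $?\#$; either test $\hgt(X)=0$ or do (Down; repeat(send $Y$)); repeat$(!\#)$; send $X$; double; finish.
\item[B1:] halve; $!\#$; finish.
\item[B2:] halve; copy; $X:=\emptyset$; count(receive $Y$; Up); count$(?\#)$; receive $Y$; $X:=X\cup Y$; send~$X$; $!\#$; finish.
\end{description}

\begin{lemma}\label{lem:pass}
\begin{enumerate}
\item[(a)] A faulty execution of a pass in which $?\$$ is not spurious does not decrease the value $V$ of the current code.
\item[(b)] Suppose that the current code $(x,n)$ has a successor, and that all cells tagged $\mathsf a$ are $n$-bounded. Then an exact forward pass produces the successor, again with $n$-bounded cells tagged $\mathsf a$. From the resulting channel and $\hgt(N)=2n$, an exact backward pass restores $(x,n)$, with the original sets in the cells tagged $\mathsf a$.
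\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $(x,n)$ be the code before the pass and $(x',n')$ the code after it. The pass receives all old cells, possibly with spurious receives in between. So it reads a word $x_1$ with $x\sqsubseteq x_1$. In each case we apply Lemma~\ref{lem:value}(a), and the fact that a code and its successor have the same value.

In F1 we have $x_1=\#x'$ and $n'\ge2n$. So $(x',n')$ is above the successor of $(x_1,n)$. In B1 we have $x'=\#x_1$ and $2n'\ge n$. So the successor of $(x',n')$ is above $(x_1,n)$.

In F2 we have $x_1=w\gamma\#z$ with $w\in\Gamma^*$. If the test $\hgt(X)=0$ is passed, then $\gamma=0$, and we put $\gamma'=0$. Otherwise let $\gamma'\ge\gamma$ be the value of the right-hand side for $X$ in Down. By Lemma~\ref{lem:updown}(a), $\gamma'>0$ and every copy of $Y$ that is sent has value at least $\pre_n(\gamma')$. In both cases the cell sent for $X$ has value at least $\gamma'$, each repeat runs at least $n$ times, and $n'\ge 2n$. So $(x',n')$ is above the successor of $(w\gamma'\#z,n)$, and the latter code is above $(x_1,n)$.

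In B2 we have $x_1=w\,\delta_1\dots\delta_i\,\#^j\,\gamma\,z$ and $x'=w\gamma'\#z$ with $w\in\Gamma^*$. The number $\hgt(N)$ does not decrease after halving, and $o(X)$ does not decrease after $X:=\emptyset$. Hence $n\le 2n'$, $i,j\le n'$ and $\gamma\le\gamma'$. Each Up raises $\hgt(N)$ to at least its third parameter, which is therefore at most $n'$. If $i>0$, Lemma~\ref{lem:updown}(b) thus gives $\gamma'>0$ and $\delta_1,\dots,\delta_i\le\pre_{n'}(\gamma')$. So the successor of $(x',n')$ is above $(x_1,n)$.

(b) For~\eqref{eq:r1} use F1 and B1. For~\eqref{eq:r2}, let $S$ be the set that represents $\gamma$. Run F2 with $n$ iterations in each repeat. Use the test if $\gamma=0$, and otherwise use Down with the parameters of Lemma~\ref{lem:updown}(c). This produces the successor and sends $S$ unchanged.

In B2, halve to $n$ and copy $w$. Receive the $n$ copies of $Y$, if $\gamma>0$, and apply Up to each with the same parameters. By Lemma~\ref{lem:updown}(c) this is possible and keeps $X\subseteq S$. Then receive the $n$ symbols $\#$ and the set $S$. Now $X=S$ and $\hgt(N)=n$, and the rest of the pass restores $x$.
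\end{proof}

\subsection{The Reduction}

Let $\M$ be an instance of (S1) for $\alpha=\Omega_d$, and let $m=|\M|$. We modify $\M$ so that it empties its counters and tests them for zero before halting. The sum of the counters is still bounded by $F_{\Omega_d}(m)$. Put
\[
k=m+1,\qquad X_0=\{(k,0,\dots,0,1)\},\qquad \gamma_0=o(X_0)=\omega^{\omega^{d-1}k},\qquad n_0=k+d+m,
\]
and let $A=V(\gamma_0\#,n_0)$. We have $\Omega_d[m]=\omega^{\gamma_0}$, so $\pi(\gamma_0\#)=\omega^{\Omega_d[m]}$. This ordinal has norm at most $k+d$. Lemma~\ref{lem:value}(b) yields
\[
A\ \ge\ F_{\Omega_d[m]}(m)\ =\ F_{\Omega_d}(m).
\]
Consider the following set program, with a register $C_i$ for each counter of $\M$.
\begin{enumerate}
\item $X:=X_0$; $N:=\langle n_0\rangle$; send $X$; $!\#$; $!\$$.
\item Run any number of forward passes. Then run: copy; $?\$$; $!\$$.
\item Simulate $\M$ until it halts. An increment of counter $i$ becomes (decrement $N$; increment $C_i$). A decrement becomes (decrement $C_i$; increment $N$). A zero test becomes the test $\hgt(C_i)=0$.
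\item Run any number of backward passes.
\item Receive $X$; $?\#$; $?\$$; test that $X\sqsubseteq X_0$ and $\hgt(N)\le n_0$; accept.
\end{enumerate}
The condition $X\sqsubseteq X_0$ bounds each entry by a constant, so a rule can test it.

\begin{lemma}\label{lem:final}
If $\M$ halts, then the program has a successful exact execution. If the program has a successful faulty execution, then $\M$ halts.
\end{lemma}

\begin{proof}
Let $\M$ halt. By Lemma~\ref{lem:pass}(b), phase~2 can rewrite $(\gamma_0\#,n_0)$ to a code $(x,A)$ without $\#$. Since $A$ bounds the sum of the counters, phase~3 can be executed exactly. It leaves the channel unchanged and ends with $\hgt(N)=A$. Phase~4 retraces the forward passes, and phase~5 succeeds.

Now take a successful faulty execution. It contains as many instructions $!\$$ as instructions $?\$$, and it ends with an empty channel. So no $?\$$ is spurious, and Lemma~\ref{lem:pass}(a) applies to all passes.

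After phase~1 the current code is above $(\gamma_0\#,n_0)$. So its value is at least $A$, then and after all forward passes. The end of phase~2 shows that the code contains no $\#$, so its value is $\hgt(N)$. Hence phase~3 starts with $\hgt(N)\ge A$.

Phase~5 succeeds only from a code below $(\gamma_0\#,n_0)$. So the value is at most $A$, then and before all backward passes. Hence phase~3 ends with $\hgt(N)\le A$, and with $\hgt(C_i)=0$ for all $i$.

No simulated instruction decreases the sum $\hgt(N)+\sum_i\hgt(C_i)$. The sum is therefore constant during phase~3. Consequently each simulated increment raises $\hgt(C_i)$ by exactly one. Each simulated decrement lowers $\hgt(C_i)$ by exactly one, so that this number was positive. Zero tests are correct in any case. Thus phase~3 is a halting computation of $\M$.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:compl}. Let $K\subseteq\Sigma^+$ be infinite. Apply Lemma~\ref{lem:sim} to the program, and Lemma~\ref{lem:slot}(a) to the resulting net $\B'$. This yields, in elementary time, a one-clock net $\B$ of dimension $d$ over $\Sigma$.

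If $\M$ does not halt, then $\B$ is universal by Lemmas~\ref{lem:final} and~\ref{lem:sim}(b). If $\M$ halts, then by Lemmas~\ref{lem:final}, \ref{lem:sim}(a) and~\ref{lem:slot}(b), the net $\B$ rejects a timing of every sufficiently long word, and so of some word in $K$. Since $\FF_{\Omega_d}$ is closed under complement, $\Inc_d(K)$ is $\FF_{\Omega_d}$-hard.

For unrestricted dimension, note that $\Omega_\omega[m]=\Omega_{m+1}$, and hence $F_{\Omega_\omega}(m)=F_{\Omega_{m+1}}(m)$. The same reduction with $d=m+1$ thus shows that $\Inc_\omega(K)$ is $\FF_{\Omega_\omega}$-hard. \qed

\section{Conclusion and Open Problems}

The undecidability found in~\cite{Q15} is shared by every deterministic clock-free net that is not equivalent to a finite automaton. In a one-clock specification counters are admissible, and with $d$ of them the inclusion problem is complete for level $\omega^{\omega^{\omega^d}}$ of the fast-growing hierarchy.

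We leave two questions open. First, does Theorem~\ref{thm:dich} hold for non-deterministic nets? Our proof needs determinism to obtain a weight function.

Second, what happens for a fixed model if only strictly monotonic words are allowed? Our reductions use equal timestamps only in Lemma~\ref{lem:slot}. The net of Lemma~\ref{lem:sim} rejects only strictly monotonic words, so the lower bound for universality persists in that setting when the alphabet is part of the input. Our undecidability and hardness results for a fixed language $K$ do rely on Lemma~\ref{lem:slot}.

\end{document}
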